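# A Short Proof of the Corrected Error Decomposition for Perplexity Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Perplexity Consistency (PC) scores an answer of a large language model by adding the probabilities of the distinct sampled reasoning paths that reach it. The main theorem of Zhou et al. (2025a) splits the squared error of this score into a model error and an exponentially small estimation error. **That theorem is false as stated**: it can assign a negative value to a mean square. We prove a corrected identity of the same shape, with the same model error and no added hypothesis. The proof takes three displayed lines. It draws two extra paths and reads both moments of the score as probabilities that these paths were already sampled. The identity also settles the convergence rate. Convergence is exponential exactly when finitely many paths lead to the answer, and it has the originally claimed rate exactly when those paths are equally likely.

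## 1. Introduction

A large language model (LLM) often answers more reliably when several reasoning paths are sampled and aggregated. Self-consistency (SC; Wang et al., 2023) scores an answer by its frequency in the sample, which leaves a variance of order $1/n$ after $n$ samples. Zhou et al. (2025a) proposed PC, which uses the model's own path probabilities in place of frequencies. Their Theorem 1, repeated in the conference version (Zhou et al., 2025b), gives a formula for the error of PC. They conclude that PC keeps the model error of SC and converges exponentially.

The formula is incorrect, so it has no proof, simple or otherwise. We therefore ask: *What is the true decomposition in the same generality, and how little is needed to prove it?*

The stated formula contains a factor $\alpha^n$ twice. Our answer is that the two occurrences should be two different probabilities. Once these are identified, the proof is one conditioning step and the expansion of a square.

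This paper makes three contributions.

(1) We refute the stated formula. Outside one trivial case, it fails on every instance with positive answer probability and finitely many paths, for all large $n$.

(2) We give a short, self-contained proof of the exact decomposition for arbitrary path probabilities, and deduce the true convergence rate.

(3) We treat the companion theorem on pruning. One reading of it holds with probability one, and a stronger reading is false.

## 2. Problem and Analysis

This section fixes the notation, recalls the claim, and explains why it must be changed.

### 2.1 Problem Formulation

Fix a query $x$ with correct answer $y$. The LLM defines a distribution $q_t=p(t\mid x)$ on a countable set of reasoning paths, and $g(t)$ is the answer of path $t$. Paths of probability zero are discarded. For a candidate answer $\hat y$, put

$$
A=\{t: g(t)=\hat y\},\qquad k=|A|,\qquad p=\sum_{t\in A}q_t,\qquad I=\mathbb I[\hat y=y].
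$$

Draw $n\ge1$ paths independently from $q$, and let $\mathcal R$ be the set of distinct paths drawn. The PC score and its reasoning error are

$$
\hat p=\sum_{t\in A\cap\mathcal R}q_t,\qquad \mathcal E=\mathbb E(\hat p-I)^2 .
$$

Following Zhou et al., we call $(p-I)^2$ the *model error* and the signed remainder

$$
D_n=\mathcal E-(p-I)^2
$$

the *estimation error*. The SC score is a binomial proportion, so it has the same model error and estimation error $p(1-p)/n$.

If $p=0$, then $\hat p=0$ and $D_n=0$. We assume $p>0$ from now on.

### 2.2 Theoretical Analysis

With $\alpha=1-p/k$, Theorem 1 of Zhou et al. (2025a,b) asserts that

$$
\mathcal E\overset{?}{=}\alpha^n p\,\big(2I-(1+\alpha^n)p\big)+(p-I)^2. \tag{1}
$$

**Proposition 1 (Counterexample).** *Let $n=1$, $p=1/4$ and $\hat y\ne y$. For every $k\ge1$, the right side of (1) is at most $-5/256$. Hence (1) is false.*

*Remark 1.* Appendix A.1 has the calculation. A mean square is nonnegative, so no other reading of $k$, of the estimator, or of the sampling scheme can rescue (1).

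The failure is not confined to small budgets or to wrong answers.

**Proposition 2 (Failure at Large Budgets).** *Fix any instance with $k<\infty$, other than the case $k=p=1$. Then (1) holds for at most finitely many $n$.*

*Remark 2.* This is proved in Appendix A.4. The argument in Appendix A.3 of Zhou et al. (2025a) breaks at two steps, which we write with $\alpha=1-p/k$ throughout. First, it takes $\mathbb E\hat p=(1-\alpha^n)p$, which treats the paths in $A$ as equally likely. Second, it takes $\mathbb E(\hat p-p)^2=\alpha^n(1-\alpha^n)p^2$. Even for $k=1$, this is only the variance and omits the squared bias.

**Key Insights.** The error depends only on $\mathbb E\hat p$ and $\mathbb E\hat p^2$. The ratio $\hat p/p$ is a conditional probability, so its square is the conditional probability that the same event occurs in two independent trials. Both moments can therefore be read off without computing a variance or covariance.

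## 3. Methodology

We first state the exact decomposition and its consequences, and then turn to pruning.

### 3.1 Perplexity Consistency

Let $T$ and $T'$ be two further paths drawn from the LLM conditioned on the answer $\hat y$. Thus each equals $t\in A$ with probability $q_t/p$. They are independent of each other and of the sample, and we call them *probes*. Define

$$
\beta=\mathbb P(T\notin\mathcal R),\qquad \theta=\mathbb P(T'\in\mathcal R\mid T\notin\mathcal R),
$$

with $\theta=0$ if $\beta=0$.

**Theorem 1 (Exact PC Error Decomposition).** *For all path probabilities, all $n\ge1$, and finite or infinite $k$,*

$$
\mathcal E=\underbrace{\beta p\,\big(2I-(1+\theta)p\big)}_{\text{Estimation Error}}+\underbrace{(p-I)^2}_{\text{Model Error}}. \tag{2}
$$

*The coefficients are given by*

$$
p\beta=\sum_{t\in A}q_t(1-q_t)^n,\qquad
p^2\beta\theta=\sum_{\substack{s,t\in A\\ s\ne t}}q_sq_t\big[(1-q_t)^n-(1-q_s-q_t)^n\big]. \tag{3}
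$$

*Remark 3.* The proof, in Appendix A.2, relies on no other result. Identity (2) is (1) with the first $\alpha^n$ replaced by $\beta$ and the second by $\theta$. Unlike the original argument, its proof does not count paths, center the score at $p$, or handle a cross term. Independence among the $n$ samples is used only for (3), so (2) holds for any random set $\mathcal R$.

*Remark 4.* When the $k$ paths are equally likely, substituting $q_t=p/k$ in (3) gives

$$
\beta=\alpha^n,\qquad \beta\theta=\Big(1-\frac1k\Big)\big(\alpha^n-(2\alpha-1)^n\big). \tag{4}
$$

In this case only the second $\alpha^n$ in (1) needs correcting. For $k=1$ we obtain $D_n=(1-p)^np(2I-p)$. This agrees with the single-path formula in Proposition 2 of Zhou et al. (2025a), which (1) contradicts.

We next determine how much of the convergence claim survives.

**Corollary 1 (Convergence Rate).**

*(i) If $k<\infty$ and $q_*=\min_{t\in A}q_t$, then*

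$$
q_*^2(1-q_*)^n\le |D_n|\le 2p\,(1-q_*)^n .
$$

*In particular, $D_n=O(\alpha^n)$ if and only if the paths in $A$ are equally likely.*

*(ii) If $k=\infty$, then $D_n\to0$ but $|D_n|^{1/n}\to1$.*

*(iii) Fix $I$, $0<p<1$, $2\le k<\infty$ and $n\ge k/p$. Over all path probabilities with these values of $k$ and $p$,*

$$
\frac{|I-p|\,(k-1)}{e(n+1)}\le\sup|D_n|\le\frac{2k}{en}.
$$

*Remark 5.* See Appendix A.3 for the proof. By (i), the qualitative conclusion of Zhou et al. is correct on each fixed instance with finite $k$: PC has the model error of SC and converges exponentially. The rate, however, is set by the least likely path. By (iii), the worst case for given $k\ge2$ and $p<1$ has order $1/n$, as it does for SC.

### 3.2 Reasoning Pruning

Let $\tau=p(y\mid x)$, and let $\hat k$ be the number of samples with answer $\hat y$. Theorem 2 of Zhou et al. says that pruning at threshold $\tau$ attains the "optimal error reduction" with probability at least

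$$
1-\exp\Big(-2\hat k k^2\big(1-\tfrac{\tau}{1-\alpha}\big)^2\Big). \tag{5}
$$

The quoted phrase has no formal definition there. Their proof ends by bounding the probability of $\bar q\ge\tau$, where $\bar q$ is the average of $q_t$ over those $\hat k$ samples. We accordingly say that $\hat y$ is *pruned* when $\bar q<\tau$.

**Theorem 2 (Deterministic Pruning).** *Suppose that $p<\tau$, or that $\hat y=y$ and $k\ge2$. Then $q_t<\tau$ for every $t\in A$. Hence $\hat y$ is pruned on every sample with $\hat k\ge1$.*

*Remark 6.* The proof is in Appendix A.5. If success means removing the answers less likely than $y$, then (5) improves to probability one. If success also requires keeping $y$, the claim is false: for $\hat y=y$, $2\le k<\infty$ and $\hat k\ge1$, the bound (5) is positive, yet $y$ is always pruned.

## 4. Examples

Exact calculations answer two further questions. Take $n=1$ and $p=1/2$. The score equals $q_t$ with probability $q_t$ for each $t\in A$, and equals $0$ otherwise. Direct enumeration therefore gives $\mathcal E=I/2+\sum_{t\in A}q_t(q_t-I)^2$.

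| $(q_t)_{t\in A}$ | $\beta$ | $\theta$ | $\mathcal E$, $I=1$ | Formula (1), $I=1$ | $\mathcal E$, $I=0$ | Formula (1), $I=0$ |
|---|---|---|---|---|---|---|
| $(1/2)$ | $1/2$ | $0$ | $5/8$ | $9/16$ | $1/8$ | $1/16$ |
| $(1/4,1/4)$ | $3/4$ | $1/6$ | $25/32$ | $43/64$ | $1/32$ | $-5/64$ |
| $(3/8,1/8)$ | $11/16$ | $3/22$ | $95/128$ | $43/64$ | $7/128$ | $-5/64$ |

**RQ1: Agreement.** Does (2) match direct enumeration? It does in all six cases, while (1) matches in none.

**RQ2: Necessity.** Could another formula in $n,k,p,I$ alone be exact? No. The last two rows share these parameters and have different errors. Any exact correction must use more information about the path probabilities, as (3) does.

## 5. Related Work

Two lines of research bear on this paper.

**LLM Confidence Estimation.** The closest work is Zhou et al. (2025a,b), to whom PC and the form of the decomposition are due. Summing sequence probabilities over equivalent answers also underlies semantic entropy (Kuhn et al., 2023). Abbasi Yadkori et al. (2024) and Kunitomo-Jacquin et al. (2025) consider the probability of unsampled outputs in LLM uncertainty estimation. Cho and Kweon (2026) reproduce the mathematical reasoning experiments of Zhou et al. and find no significant gain over SC on new domains. We know of no earlier correction of (1).

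**Missing Mass and Random Sets.** The quantity $p-\hat p$ is the classical missing mass (Good, 1953), restricted to $A$. The probe device is also classical. It is the method of Robbins (1944), which expresses the moments of the measure of a random set through coverage probabilities. Sums like (3) are usually reached by expanding variances and covariances of indicators, as in Skorski (2021). Corollary 1 adapts ideas from Berend and Kontorovich (2012). For the expected missing mass, they give the bound through the smallest probability, the bound $k/(en)$, the example with atoms of size $1/(n+1)$, and slow decay on infinite supports.

Our contribution is to refute (1) and to show that these classical ideas give an exact replacement of the same form.

## 6. Conclusion

The stated error formula for PC is false. Replacing its two factors $\alpha^n$ by the probe probabilities $\beta$ and $\theta$ makes it true for every path distribution, with a three-line proof. The model error is unchanged, and exponential convergence holds exactly when the answer has finitely many paths.

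**Limitations and Future Work.** We prove a corrected theorem and not the printed one, which Proposition 1 rules out. The analysis concerns PC with exact path probabilities. It does not cover length-normalized scores or the fitted Weibull threshold of Zhou et al., and it does not dispute their measurements. Error bounds for those variants would need a separate argument.

## Impact Statement

This work is theoretical. Its practical consequence is that sampling budgets should not be chosen from the rate $\alpha^n$ unless the paths to an answer are known to be equally likely.

## Appendix A. Theoretical Results

### A.1 Proof of Proposition 1

For $n=1$ and $I=0$, the right side of (1) is $p^2(1-\alpha-\alpha^2)$. Since $p=1/4$ and $\alpha\ge3/4$, this is at most $\frac1{16}\big(1-\frac34-\frac9{16}\big)=-\frac5{256}$. The left side of (1) is nonnegative. ∎

### A.2 Proof of Theorem 1

Given $\mathcal R$, the two probes fall in $\mathcal R$ independently, each with probability $\hat p/p$. By definition, $\mathbb P(T'\in\mathcal R)=1-\beta$ and $\mathbb P(T\notin\mathcal R,\ T'\in\mathcal R)=\beta\theta$. Hence

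$$
\begin{aligned}
\mathbb E\hat p&=p\,\mathbb P(T\in\mathcal R)=p(1-\beta),\\
\mathbb E\hat p^2&=p^2\,\mathbb P(T\in\mathcal R,\ T'\in\mathcal R)=p^2(1-\beta-\beta\theta),\\
\mathcal E&=\mathbb E\hat p^2-2I\,\mathbb E\hat p+I^2=\beta p\big(2I-(1+\theta)p\big)+(p-I)^2 .
\end{aligned}
$$

This is (2). For (3), condition on $T=t$ and $T'=s$. The sample misses $t$ with probability $(1-q_t)^n$. It misses $t$ and contains $s$ with probability $(1-q_t)^n-(1-q_s-q_t)^n$ if $s\ne t$, and with probability $0$ if $s=t$. ∎

### A.3 Proof of Corollary 1

By (2), $|D_n|=c\,p\beta$, where $c=(1+\theta)p$ if $I=0$ and $c=2(1-p)+(1-\theta)p$ if $I=1$. In both cases,

$$
\max\{(1-\theta)p,\ |I-p|\}\le c\le2. \tag{6}
$$

For each $t\in A$,

$$
\beta(1-\theta)=\mathbb P(T\notin\mathcal R,\ T'\notin\mathcal R)\ge\mathbb P(T=T'=t,\ t\notin\mathcal R)=(q_t/p)^2(1-q_t)^n .
$$

Together with (3) and (6), this gives

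$$
q_t^2(1-q_t)^n\le|D_n|\le2\sum_{s\in A}q_s(1-q_s)^n\qquad\text{for every }t\in A. \tag{7}
$$

(i) In (7), choose $q_t=q_*$ on the left and use $1-q_s\le1-q_*$ on the right. The last assertion follows because $1-q_*\ge\alpha$, with equality exactly when all $q_t$ equal $p/k$.

(ii) The right side of (7) tends to $0$ by dominated convergence. The left side gives $\liminf_n|D_n|^{1/n}\ge1-q_t$ for every $t\in A$. Since $A$ is infinite, $\inf_{t\in A}q_t=0$, and so $|D_n|^{1/n}\to1$.

(iii) The upper bound follows from (7) and $u(1-u)^n\le ue^{-nu}\le1/(en)$ for $u\in[0,1]$. For the lower bound, give $k-1$ paths probability $1/(n+1)$ each. Give the last path the rest of the mass $p$, which is positive because $n\ge k/p$. By (3) and (6),

$$
|D_n|\ge|I-p|\,p\beta\ge|I-p|\,\frac{k-1}{n+1}\Big(1+\frac1n\Big)^{-n}\ge\frac{|I-p|\,(k-1)}{e(n+1)}.
$$

∎

### A.4 Proof of Proposition 2

Suppose first that the paths in $A$ are not equally likely, so that $1-q_*>\alpha$. Formula (1) would give $|D_n|\le2\alpha^n$. For all large $n$, this contradicts the lower bound in Corollary 1(i).

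Now suppose they are equally likely. Since $k=p=1$ is excluded, $0<\alpha<1$. By (2) and (4), formula (1) holds exactly when $\theta=\alpha^n$. If $k=1$, then $\theta=0$, so it never holds. If $k\ge2$, then $0\le2\alpha-1<\alpha$, so (4) gives $\theta\to1-1/k>0$, whereas $\alpha^n\to0$. ∎

### A.5 Proof of Theorem 2

Let $t\in A$. In the first case, $q_t\le p<\tau$. In the second, $A$ contains another path of positive probability, so $q_t<p=\tau$. An average of finitely many numbers below $\tau$ is below $\tau$. ∎
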